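# Anchored Corridor Scattering Learns Every Bounded Distribution in Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers recover any bounded data distribution once their regression problems are solved accurately. We prove such a guarantee for a one-step generator trained by a fixed feedback rule, with no teacher and no noise schedule. The rule modifies the fake-to-real tracker of Three-Body Scattering Modeling (TBSM). It keeps the bearing target on the segment between one generated and one real sample, anchors the tracker to zero at both endpoints, and adds a small dispersal term. For every data law on $[-1,1]^d$, it reaches Wasserstein error $\theta$ in $\mathrm{poly}(d/\theta)$ rounds while tolerating inverse-polynomial absolute error in every regression. No slope inequality, isoperimetry, data density, or realizability of the optimal field is assumed. With noise as the dispersal term, the bound holds from every initialization and at all later rounds. A deterministic version needs no additional latent variables. The proof shows that anchoring makes the signed error follow a linear Markov evolution with killing.

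## 1 Introduction

Diffusion models have polynomial guarantees for arbitrary bounded data, obtained by following a prescribed path from noise (Chen et al., 2023). Direct one-step methods prescribe no path. They repeatedly compare the current generator with the data and move its samples along the resulting field (Deng et al., 2026; Sun et al., 2026). Convergence results for such feedback dynamics are typically qualitative, local, restricted to regular densities, or conditional on an inequality holding along the trajectory.

> **Problem 1.** *Is there a fixed feedback rule, learned from constant-size events, that reaches every bounded data law in polynomially many rounds despite inverse-polynomial regression error?*

Sun et al. (2026) analyze TBSM at its energy-distance endpoint. They assume a slope inequality and a tracker whose error shrinks with the signal. Their text-to-image experiment uses a different setting, in which the tracker learns bearings along the *corridor* from a generated sample to a real one. Their theory does not establish convergence to the data in that setting.

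We show that the corridor leads to a positive answer. The main change is to make the tracker also predict zero at the two ends of each corridor. The generator then reads the tracker at its own sample. Our contributions are:

- **(a) Global polynomial convergence.** Theorem 1 gives a discrete-time guarantee for arbitrary bounded data. Tracker error is absolute and is measured against the best Lipschitz field. Errors from fitting the generator are also allowed.
- **(b) A linear contraction mechanism.** Up to small terms, the difference between the generated and real laws is transported, redistributed, and killed at a rate independent of the data.
- **(c) Deterministic generators.** An entropy argument allows a second regression to replace injected noise, without assuming that the generated law has a smooth score.

**Table 1: Positioning of convergence guarantees.**

| Method | Fixed feedback rule? | Main conditions | Conclusion |
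|---|---|---|---|
| Diffusion (Chen et al., 2023) | No | Accurate scores | Polynomial complexity |
| Sobolev descent (Mroueh et al., 2019) | Yes | Exact critic, nondegeneracy | MMD convergence |
| Riesz flows (Chizat et al., 2026) | Yes | Exact field, positive regular densities | Global rates for Coulomb, local rates for higher orders |
| Jump-modified flow (Desai et al., 2026) | Yes | Exact field, nonlocal jumps, $L^p$ densities | MMD convergence |
| Tracked TBSM (Sun et al., 2026) | Yes | Slope inequality, relative error | Energy-distance rates |
| **This paper** | **Yes** | **Small absolute regression error** | **Polynomial complexity in $W_1$** |

## 2 Methodology

### 2.1 Target Law and Corridor Events

**Target law.** Let $Q_0$ be any probability law on $[-1,1]^d$. Generated laws live on $\Omega=[-2,2]^d$. A real source is $x_{\rm r}=y+\tau\zeta$, where $y\sim Q_0$, $\tau\in(0,1]$, and the independent vector $\zeta$ has independent coordinates with density $(1-|z|)_+$. Its law $Q$ satisfies $W_1(Q,Q_0)\le\tau\sqrt d$. We write $\pi f=\int f\,d\pi$ and $\|v\|_\pi^2=\pi|v|^2$.

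**Corridor event.** Given a generated law $P$, draw independently a projectile $x_{\rm p}\sim P$, a source $x_{\rm r}\sim Q$, and $\alpha\sim\mathcal U(0,1)$. For a fixed denominator smoothing $\varepsilon\in(0,1]$, set

$$
\tilde x=(1-\alpha)x_{\rm p}+\alpha x_{\rm r},\qquad
b=\frac{x_{\rm r}-x_{\rm p}}{|x_{\rm r}-x_{\rm p}|+\varepsilon}.
$$

These are the query and target of TBSM at $(\rho,\lambda)=(1,0)$.

### 2.2 Anchored Tracker Regression

**Loss.** For a corridor weight $\delta>0$, define

$$
\mathcal L_P(h)=\mathbb E\Big[\tfrac12|h(x_{\rm p})|^2+\tfrac12|h(x_{\rm r})|^2+\delta\,|h(\tilde x)-b|^2\Big].\tag{1}
$$

The first two terms are the anchors. Each event uses two samples, and every target has norm at most one. When $P=Q$, exchanging the two samples shows that $h=0$ is optimal.

**Comparison class.** Call a field $v:\Omega\to\mathbb R^d$ *tangential* if $v_i(x)=0$ whenever $|x_i|=2$. Let $\mathcal V_\Lambda$ be the set of tangential $\Lambda$-Lipschitz fields. For $v\in\mathcal V_\Lambda$ we have $|v_i(x)|\le\Lambda(2-|x_i|)$, so $x\mapsto x+\eta v(x)$ maps $\Omega$ into itself when $\eta\Lambda\le1$. Clipping a field radially to the unit ball preserves $\mathcal V_\Lambda$ and cannot increase (1).

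### 2.3 Generator Targets

A function of the projectile alone cannot split a point mass, so the update needs some protection against collapse. We analyze two forms of dispersal, each of strength $\nu$.

**Noisy target.** Let $\operatorname{fold}:\mathbb R^d\to\Omega$ reflect each coordinate into $[-2,2]$. With a fresh $\xi\sim\mathcal N(0,I)$, set

$$
x_{\rm target}=\operatorname{fold}\big(x_{\rm p}+\eta h(x_{\rm p})+\sqrt{2\nu\eta}\,\xi\big).\tag{N}
$$

The new generator receives $\xi$ as an additional latent input.

**Deterministic target.** Fit a second field by the score-matching loss of Hyvärinen (2005), and add it to the tracker:

$$
\mathcal S_P(s)=P\big(|s|^2-2\nu\,\nabla\!\cdot s\big),\qquad
x_{\rm target}=x_{\rm p}+\eta\,(h+s)(x_{\rm p}).\tag{D}
$$

This loss involves only generated samples, and the latent space stays fixed.

> **Algorithm 1: Anchored Corridor Scattering**
>
> For $k=0,1,\dots$, with $P_k$ the law of the current generator:
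>
> 1. Fit $h_k$ to $\mathcal L_{P_k}$. For (D), also fit $s_k$ to $\mathcal S_{P_k}$.
> 2. Form $x_{\rm target}$ by (N) or (D), and call its law $\widehat P_{k+1}$.
> 3. Regress the generator onto this detached target, giving a law $P_{k+1}$ on $\Omega$.

### 2.4 Global Convergence

**Formal scope.** One parameter $t\in(0,\varepsilon/3]$ fixes the weights, the tolerance $\kappa$, the Lipschitz bound, and the step size:

$$
\delta=t^2,\qquad \nu=t^3,\qquad \kappa=t^6,\qquad \Lambda=t^{-7},\qquad \eta=t^{23}.\tag{2}
$$

None of them changes during training. Put

$$
D=4\sqrt d+1,\qquad \gamma=\frac{\eta\delta}{D},\qquad
K_0=\Big\lceil\frac{\log(1/t)}{\gamma}\Big\rceil,\qquad
N=\frac{d\log(1/t)}{\tau\varepsilon}.
$$

Let $H(P)\ge0$ be the relative entropy of $P$ with respect to the uniform law on $\Omega$. We assume the following at every round.

- **(A1)** $h_k\in\mathcal V_\Lambda$, $|h_k|\le1$, and $\mathcal L_{P_k}(h_k)\le\inf_{\mathcal V_\Lambda}\mathcal L_{P_k}+\kappa^2$.
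- **(A2)** $W_1(P_{k+1},\widehat P_{k+1})\le\eta\kappa$. Root-mean-square error $\eta\kappa$ in step 3 suffices.
- **(A3)** For (D) only: $s_k\in\mathcal V_{2\Lambda}$ and $\mathcal S_{P_k}(s_k)\le\inf_{\mathcal V_{2\Lambda}}\mathcal S_{P_k}+\kappa^2$. Also, $H(P_0)\le t^{-3}$ and $H(P_{k+1})\le H(\widehat P_{k+1})+\eta$.

These assumptions can be met for every $Q_0$. Both losses are bounded below on their classes, so near-minimizers exist. An exact fit $P_{k+1}=\widehat P_{k+1}$ and a uniform $P_0$ meet the other conditions. The classes need not contain the unconstrained minimizers.

We measure error in total variation after a small blur of the output:

$$
\mathcal E_K=\operatorname{TV}\big(\operatorname{Law}(\operatorname{fold}(x+\nu\xi)),\,Q\big),\qquad x\sim P_K.
$$

> **Theorem 1 (Global convergence from regression error).** *There is an absolute constant $C$ such that the following holds in every dimension and for every $Q_0$.*
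>
> *(i) For (N), under (A1)–(A2) and from any $P_0$,*
> $$\mathcal E_K\le CN^Ct\qquad\text{for all }K\ge K_0.$$
>
> *(ii) For (D), under (A1)–(A3), $\mathcal E_{K_0}\le CN^Ct$. More generally, for every $K_1\ge K_0$,*
> $$\frac1{K_1-K_0+1}\sum_{K=K_0}^{K_1}\mathcal E_K\le CN^Ct.$$

> **Corollary 1 (Polynomial complexity).** *For $\theta\in(0,1)$, one can choose $\tau$ and $t$ so that either version gives $W_1(P_{K_0},Q_0)\le\theta$, with $K_0$, $\Lambda$, $1/\kappa$, and $1/\eta$ all polynomial in $d/(\theta\varepsilon)$. For (N), the same bound holds at every later round.*

Appendix B gives the proofs. They apply to every realized training run that satisfies the assumptions, so errors may be biased or adversarial. Because $P_0$ is arbitrary in part (i), the noisy version also recovers within $K_0$ rounds from any period in which the assumptions fail.

**Mechanism.** The following is an informal summary of the proof. Let $\Gamma$ be the law of $\tilde x$, and define

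$$
\mu=\tfrac12(P+Q)+\delta\Gamma,\qquad \Xi=P-Q-2\delta\Gamma,\qquad\text{so that}\quad P=\mu+\tfrac12\Xi.\tag{3}
$$

The tracker is trained under $\mu$, whereas the generator uses it under $P$. The anchors make this mismatch exactly half of the signed error $\Xi$. Combining (3) with the normal equation of (1) gives, for a bounded test function $u$,

$$
P(h\cdot\nabla u)=\Xi\Big(\tfrac12h\cdot\nabla u+\delta Bu-\tfrac{\delta}{D}u\Big)+O(\delta^2),
$$

where $B$ generates a Markov jump process. Thus $\Xi$ is transported at half the particle speed, redistributed by jumps, and killed at rate $\delta/D$. The first two effects cannot increase its total variation.

Dispersal keeps the gradients of the associated test functions polynomially bounded, which prevents exponential amplification of regression errors.

## 3 Position in the Generative Design Map

**The fake-to-real corner.** Algorithm 1 differs from TBSM at $(\rho,\lambda)=(1,0)$ in three ways. It anchors the tracker, evaluates it at the projectile when updating the generator, and adds dispersal. No generated source is needed.

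**The energy-distance endpoint.** At $(\rho,\lambda)=(1,1)$, the tracker is trained at the projectile, which is independent of the real source. A standard statistical-query argument (Kearns, 1998; compare Arora et al., 2017) shows that Corollary 1 has no analogue there.

Consider any rule that fits $h_k$ to $\mathbb E|h(x_{\rm p})-T_k|^2$ over $\{h\in\mathcal V_\Lambda:|h|\le2\}$, for any $\Lambda$. The target satisfies $|T_k|\le2$ and may depend on the projectile, one independent data point, generated samples, and auxiliary noise. The generator update may be arbitrary, provided it sees the data only through the trackers.

> **Proposition 1 (Projectile-trained trackers need exponential accuracy).** *Let $d\ge12$ and $K\ge1$. For every such rule and every $P_0$, there are a law $Q_0$ and a run of $K$ rounds in which every tracker has excess risk at most $23\sqrt K e^{-d/32}$, yet $W_1(P_K,Q_0)\ge\sqrt d/4$.*

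## 4 Discussion

Sun et al. introduced the tracker to reduce the variance of an unbiased field. Theorem 1 and Proposition 1 show that it can do more. When its training query depends on the real source, it can supply a field that works at inverse-polynomial accuracy for every bounded target. The same anchored field serves the whole of training, without being told a noise level or a round number.

## 5 Limitations

First, the result is a reduction to regression, as are the diffusion guarantees. It does not bound the samples, network size, or gradient steps needed for (A1)–(A3), which may be exponential for hard targets. Second, the exponents in (2) are large and unoptimized, and we report no experiments. Third, the theorem concerns Algorithm 1 and does not establish convergence of the unmodified TBSM corner. Finally, the direct implementation of (N) adds a latent block each round. Version (D) avoids this, but needs the entropy conditions and controls rounds after $K_0$ only on average.

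## 6 Conclusion

Anchoring the corridor tracker gives a two-sample feedback rule that learns every bounded distribution in polynomially many approximate regression steps. The contraction comes from the regression's own normal equation, so no slope assumption is needed.

## A Related Work and Positioning

### A.1 Sobolev Critics and Gradient Penalties

The closest precursor is Sobolev descent (Mroueh et al., 2019), which moves particles along the solution of a weighted divergence equation, in the spirit of Moser (1965). Its unregularized kernel flow decreases MMD exponentially if a derivative Gramian stays nonsingular. Its regularized flow converges under a nondegeneracy assumption.

The sampling measures in (1) are also familiar. Sobolev GAN uses $(P+Q)/2$ (Mroueh et al., 2018), Mescheder et al. (2018) penalize critic gradients at real or generated samples, and Gulrajani et al. (2017) penalize them on segments. Our contribution is the contraction obtained from (3), together with its stability at polynomial accuracy for arbitrary data.

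### A.2 Interpolant Fields

The time-averaged current of an interpolant has divergence equal to the difference of its endpoint laws. This fact underlies Beckmann transport models (Lee et al., 2026) and the line-integral identity of Sun et al. (2026). Equation (5) below is a version for bearing targets. Lee et al. follow one frozen field from a fixed prior, whereas our field is refitted to the current generator. Shlenskii et al. (2026) prove that a vanishing midpoint velocity identifies the target.

### A.3 Kernel Flows and Dispersal

Beyond the works in Table 1, Rosenzweig et al. (2026) prove well-posedness and conditional convergence for energy kernels. Lin and Rigollet (2026) obtain global rates for uniform targets on closed manifolds. Tian et al. (2026) prove MMD convergence under embedding-regularity assumptions, and Stéphanovitch and Aamari (2026) study how kernel scale limits the rates of drifting flows. We know of no earlier published guarantee like Corollary 1 for a fixed feedback rule.

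Noise injection for MMD flows appears in Arbel et al. (2019). Replacing diffusion by a learned score is the probability-flow method; see Boffi and Vanden-Eijnden (2023). Testing a nonlinear evolution against a viscous linear adjoint is classical; see, for example, Evans (2010).

## B Derivation and Theoretical Foundations

Throughout, $\lesssim$ and $O(\cdot)$ hide a factor $CN^C$ with $C$ absolute. In particular, $d$, $D$, $1/\tau$, $1/\varepsilon$, and $\log(1/t)$ are all $O(1)$. No constant depends on $k$, $K$, or the data. We write $\|\nabla^ju\|$ for the supremum of the operator norm of the $j$th derivative. The measures $\Gamma_k,\mu_k,\Xi_k$ are those of (3) with $P=P_k$. Note that $|\Xi_k|(\Omega)\le3$.

### B.1 Approximate Normal Equations

> **Lemma 1 (Near-optimality in a Lipschitz class).** *Let $\pi$ be a nonnegative measure of mass at most $2$, let $\ell$ be linear, and put $\mathcal J(v)=\|v\|_\pi^2-2\ell(v)$. Suppose $A=-\inf_{\mathcal V_M}\mathcal J$ is finite and $v\in\mathcal V_M$ satisfies $\mathcal J(v)\le-A+\kappa^2$. Then $A\ge0$, $\|v\|_\pi^2\le2A+2\kappa^2$, and every tangential Lipschitz field $w$ satisfies*
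> $$|\pi(v\cdot w)-\ell(w)|\le\tfrac32\kappa\|w\|_\infty+\frac{A\operatorname{Lip}(w)}{2M}.$$

*Proof.* Since $\mathcal J(0)=0$, we have $A\ge0$. Also $\frac12\|v\|_\pi^2=\mathcal J(v)-2\mathcal J(v/2)\le A+\kappa^2$.

Let $w\ne0$, $a=\kappa/\|w\|_\infty$, and $c=1+a\operatorname{Lip}(w)/M$. Then $(v+aw)/c\in\mathcal V_M$. Convexity and $\mathcal J(0)=0$ give $-A\le\mathcal J(v+aw)/c$. Hence

$$
-cA\le-A+\kappa^2+2a\big[\pi(v\cdot w)-\ell(w)\big]+2a^2\|w\|_\infty^2 .
$$

Rearrange, and repeat with $-w$. ∎

For the tracker, take $\mathcal J=\mathcal L_{P_k}-\mathcal L_{P_k}(0)$. Then $\pi=\mu_k$, $\ell(w)=\delta\,\mathbb E[w(\tilde x)\cdot b]$, and $A\le\mathcal L_{P_k}(0)\le\delta$. Since $P_k\le2\mu_k$, Lemma 1 gives

$$
\|h_k\|_{P_k}\le3t,\qquad
\big|\mu_k(h_k\cdot w)-\delta\,\mathbb E[w(\tilde x)\cdot b]\big|\le\tfrac32t^6\|w\|_\infty+\tfrac12t^9\operatorname{Lip}(w).\tag{4}
$$

**The corridor identity.** For $x,y\in\Omega$, put

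$$
\psi(x,y)=\frac1{|x-y|+\varepsilon}-\frac1D\in[0,1/\varepsilon],\qquad
Bu(x)=\int\psi(x,y)\,[u(y)-u(x)]\,Q(dy).
$$

Symmetry of $\psi$ gives $Q(Bu)=0$. Integrating over $\alpha$ therefore yields, for $u\in C^1$,

$$
\mathbb E[\nabla u(\tilde x)\cdot b]
=\mathbb E\frac{u(x_{\rm r})-u(x_{\rm p})}{|x_{\rm r}-x_{\rm p}|+\varepsilon}
=(P_k-Q)\Big(Bu-\frac uD\Big).\tag{5}
$$

Since $\psi|x-y|\le1$ and $|\nabla_x\psi|\,|x-y|\le1/\varepsilon$,

$$
\|Bu\|_\infty\le\min\big\{\operatorname{Lip}(u),\,2\|u\|_\infty/\varepsilon\big\},\qquad
\operatorname{Lip}(Bu)\le2\operatorname{Lip}(u)/\varepsilon.\tag{6}
$$

### B.2 Backward Test Functions

Extend a function $\phi$ on $\Omega$ to $\phi\circ\operatorname{fold}$. This preserves its sup norm and Lipschitz constant. Gaussian convolution preserves the reflection symmetry of the extension, so the result is smooth, is unchanged by composition with $\operatorname{fold}$, and has tangential gradient.

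Let $S$ be convolution with $\mathcal N(0,\sigma^2I)$, where $\sigma=\sqrt{2\nu\eta}=\sqrt2\,t^{13}$. Differentiating the Gaussian kernel gives, for $j\le3$,

$$
\|\nabla^jS^n\phi\|\le\frac{C_j\|\phi\|_\infty}{(n\sigma^2)^{j/2}},\qquad
\|\nabla^3S^n\phi\|\le\frac{C_2\operatorname{Lip}(\phi)}{n\sigma^2},\tag{7}
$$

with absolute constants $C_j$ and $C_1=1$.

Fix $K$ and a measurable $f$ on $\Omega$ with $|f|\le1$. Set $u_K(x)=\mathbb Ef(\operatorname{fold}(x+\nu\xi))$. For $k<K$, define $e_k$ on $\Omega$ and then $u_k$ by

$$
e_k(x)=\frac{u_{k+1}(x+\eta h_k(x))-u_{k+1}(x)}{2\eta}+\delta Bu_{k+1}(x),\qquad
u_k=S(u_{k+1}+\eta e_k).
$$

These functions depend on later trackers. This causes no difficulty, because (4) holds for all directions simultaneously. Write

$$
\mathcal A_ku=\nu\Delta u+\tfrac12h_k\cdot\nabla u+\delta\big(Bu-u/D\big).
$$

> **Lemma 2 (Regularity uniform in the horizon).** *For all $k\le K$,*
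> $$|u_k|\le1,\qquad\|\nabla u_k\|\le6t^{-3},\qquad\|\nabla^2u_k\|\lesssim t^{-6},\qquad\|\nabla^3u_k\|\lesssim t^{-13}.$$
> *For $k<K$, uniformly on $\Omega$,*
> $$u_{k+1}+\eta\mathcal A_ku_{k+1}=(1-\gamma)u_k+O(\eta t^3).\tag{8}$$

*Proof.* **Sup norm.** The function $u_{k+1}+\eta e_k$ is the average of $u_{k+1}(x+\eta h_k(x))$ and $(I+2\eta\delta B)u_{k+1}$. The operator $I+2\eta\delta B$ is Markov because $2\eta\delta/\varepsilon\le1$. Thus $|u_k|\le1$ by backward induction.

**Derivatives.** Let $n_0=\lfloor\nu/(8\eta)\rfloor$ and $n=\min\{n_0,K-k\}$. Iterating the recursion gives

$$
u_k=S^nu_{k+n}+\eta\sum_{i=1}^nS^ie_{k+i-1}.\tag{9}
$$

We have

$$
n_0\sigma^2\ge\frac{\nu^2}8,\qquad
\eta\sum_{i\le n_0}\frac1{\sigma\sqrt i}\le\frac{2\eta\sqrt{n_0}}\sigma\le\frac12,\qquad
\eta\sum_{i\le n_0}\frac1{i\sigma^2}\lesssim t^{-3}.
$$

The first term in (9) has $j$th derivative at most $C_j(\sqrt8/\nu)^j$. This follows from (7) if $n=n_0$, and from the definition of $u_K$ if $k+n=K$.

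Suppose $\|\nabla u_i\|\le6/\nu$ for all $i>k$. By (6) and $|h_i|\le1$, each $e_i$ in (9) has sup norm at most $(\frac12+\delta)6/\nu\le6/\nu$. Hence $\|\nabla u_k\|\le\sqrt8/\nu+3/\nu\le6/\nu$, which closes the induction. Applying (7) with $j=2$ to (9) now gives $\|\nabla^2u_k\|\lesssim t^{-6}$.

The chain rule and (6) then give

$$
\operatorname{Lip}(e_k)\le\tfrac12\|\nabla^2u_{k+1}\|+\Big(\frac\Lambda2+\frac{2\delta}\varepsilon\Big)\|\nabla u_{k+1}\|\lesssim t^{-10}.
$$

The second bound in (7), applied to (9), yields $\|\nabla^3u_k\|\lesssim t^{-13}$.

**Consistency.** Write $u=u_{k+1}$. Taylor's formula and the Lipschitz bound give

$$
Su=u+\eta\nu\Delta u+O(\sigma^3t^{-13}),\qquad Se_k=e_k+O(\sigma t^{-10}),
$$

$$
e_k=\tfrac12h_k\cdot\nabla u+\delta Bu+O(\eta t^{-6}).
$$

By (2), these combine to $u_k=u+\eta\mathcal A_ku+\gamma u+O(\eta t^3)$. They also give $|u_k-u|\lesssim\eta t^{-3}$, so $\gamma u$ may be replaced by $\gamma u_k$ within the same error. ∎

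### B.3 Contraction of the Signed Error

**Smoothing by the real source.** The first derivative of the triangular density has $L^1$ norm $2$, and its second derivative is a signed measure of total variation $4$. So for a smooth $u$ with $|u|\le1$, any $y$, and any $a>0$,

$$
|\mathbb E\nabla u(y+a\zeta)|\le\frac{2\sqrt d}{a},\qquad
|\mathbb E\Delta u(y+a\zeta)|\le\frac{4d}{a^2}.\tag{10}
$$

For $x\in\mathbb R^d$, define

$$
\mathcal Tu(x)=\mathbb E\,u\big((1-\alpha)x+\alpha x_{\rm r}\big),\qquad F_k=\mathcal Tu_{k+1}.
$$

Then $\Gamma_iu=P_i(\mathcal Tu)$ for every $i$, and $F_k$ obeys the derivative bounds of Lemma 2. Moreover,

$$
|Q\Delta u_{k+1}|\lesssim1,\qquad\|\nabla F_k\|\lesssim1,\qquad\|\mathcal T\Delta u_{k+1}-\Delta F_k\|_\infty\lesssim1.\tag{11}
$$

The first bound is (10) with $a=\tau$. For the other two, use Lemma 2 when $\alpha<t^3$ and (10) with $a=\alpha\tau$ otherwise. Since $1-(1-\alpha)^2\le2\alpha$, their left sides are bounded, up to $O(1)$ factors, by

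$$
\int_0^{t^3}t^{-3}\,d\alpha+\int_{t^3}^1\frac{d\alpha}\alpha
\qquad\text{and}\qquad
\int_0^{t^3}\alpha t^{-6}\,d\alpha+\int_{t^3}^1\frac{d\alpha}\alpha .
$$

Both expressions are $O(1)$.

**Update residuals.** The generator update enters the argument only through

$$
\begin{aligned}
a_k&=\eta^{-1}(P_{k+1}-P_k)u_{k+1}-P_k\big(h_k\cdot\nabla u_{k+1}+\nu\Delta u_{k+1}\big),\\
c_k&=\eta^{-1}(P_{k+1}-P_k)F_k-\nu P_k\Delta F_k .
\end{aligned}
$$

For a sequence $(z_k)$, write $\langle z\rangle_K=\gamma\sum_{k<K}(1-\gamma)^{K-1-k}z_k$. These weights sum to at most one.

> **Lemma 3 (Contraction).** *Under (A1), for $K\ge K_0$,*
> $$|P_Ku_K-Qf|\lesssim t+t^{-2}\langle|a|\rangle_K+\langle|c|\rangle_K.\tag{12}$$

*Proof.* Fix $k$, write $u=u_{k+1}$, and drop the index $k$ from $P,\Gamma,\Xi,h,F$. By the definitions,

$$
\eta^{-1}(\Xi_{k+1}-\Xi)u=P(h\cdot\nabla u)+\nu P(\Delta u-2\delta\Delta F)+a_k-2\delta c_k .
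$$

Apply (4) to the tangential field $w=\nabla u$. By Lemma 2, its error is $O(t^3)$. Using $P=\mu+\frac12\Xi$ and (5), we obtain

$$
P(h\cdot\nabla u)=\Xi\Big(\tfrac12h\cdot\nabla u+\delta\big(Bu-u/D\big)\Big)+2\delta^2\,\Gamma\big(Bu-u/D\big)+O(t^3).
$$

The term containing $\Gamma$ is $O(t^4)$ by (6). Next, (11) gives

$$
\nu P(\Delta u-2\delta\Delta F)=\nu\,\Xi\Delta u+\nu Q\Delta u+2\delta\nu P(\mathcal T\Delta u-\Delta F)=\nu\,\Xi\Delta u+O(t^3).
$$

Adding these identities and using (8),

$$
\Xi_{k+1}u_{k+1}=(1-\gamma)\,\Xi_ku_k+\eta\big(a_k-2\delta c_k+O(t^3)\big).
$$

Iterate this recursion. We have $|\Xi_0u_0|\le3$, $(1-\gamma)^K\le t$, and $\eta/\gamma=Dt^{-2}$. Therefore $|\Xi_Ku_K|$ is bounded by the right side of (12).

Finally, $|(P_K-Q-\Xi_K)u_K|\le2\delta$. Translating $Q$ by a vector $z$ changes its density by at most $2\sum_i|z_i|/\tau$ in $L^1$, so $|Qu_K-Qf|\le2d\nu/\tau$. ∎

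The supremum over $f$ of the left side of (12) is $2\mathcal E_K$. It remains to bound $a_k$ and $c_k$ uniformly in $f$. By (A2) and the gradient bounds, replacing $P_{k+1}$ by $\widehat P_{k+1}$ changes each residual by $O(t^3)$.

### B.4 The Noisy Update

*Proof of Theorem 1(i).* Let $W=x_{\rm p}+\eta h_k(x_{\rm p})+\sigma\xi$. For $\phi\in\{u_{k+1},F_k\}$, Taylor's formula gives

$$
\mathbb E\phi(W)=P_k\phi+\eta P_k(h_k\cdot\nabla\phi+\nu\Delta\phi)+O(\eta^2t^{-6}+\sigma^3t^{-13}),
$$

and the remainder is $O(\eta t^3)$. Since $u_{k+1}\circ\operatorname{fold}=u_{k+1}$, we get $|a_k|\lesssim t^3$.

The function $F_k$ need not be invariant under folding. Put $r_k=\mathbb E|W-\operatorname{fold}W|$. By (4) and (11),

$$
|c_k|\lesssim t+r_k/\eta .
$$

To bound $r_k$, use the scalar inequality $z^2-\operatorname{fold}(z)^2\ge4|z-\operatorname{fold}(z)|$. It is an equality for $|z|\le6$, and for $|z|>6$ it follows from $z^2-4\ge4(|z|+2)$. Summing over coordinates gives

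$$
4r_k\le\mathbb E|W|^2-\widehat P_{k+1}|x|^2 .
$$

Let $m_k=P_k|x|^2\in[0,4d]$. By (4), $\mathbb E|W|^2=m_k+O(\eta t)$. By (A2), $\widehat P_{k+1}|x|^2=m_{k+1}+O(\eta\kappa)$. Thus

$$
4r_k\le m_k-m_{k+1}+O(\eta t).
$$

The weights in $\langle\cdot\rangle_K$ increase with $k$ and are at most $\gamma$. Summation by parts therefore bounds the weighted sum of $m_k-m_{k+1}$ by $4d\gamma$. Hence $\langle r\rangle_K/\eta\lesssim\gamma/\eta+t\lesssim t$. Lemma 3 gives $\mathcal E_K\lesssim t$ for every $K\ge K_0$. ∎

### B.5 The Deterministic Update

Put $A_k=-\inf_{\mathcal V_{2\Lambda}}\mathcal S_{P_k}$. This is $\nu^2$ times the Fisher information of $P_k$ as measured by that class. The next lemma shows that the algorithm itself controls this quantity. Its proof also shows inductively that $H(P_k)<\infty$. Thus every $P_k$ has a density, and divergences of Lipschitz fields are defined $P_k$-almost everywhere.

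> **Lemma 4 (Entropy budget).** *Under (A1) and (A3), $\sum_{k<K}A_k\lesssim Kt^2$ for every $K\ge K_0$.*

*Proof.* Near-optimality of $s_k$ gives

$$
2\nu P_k(\nabla\!\cdot s_k)=\|s_k\|_{P_k}^2-\mathcal S_{P_k}(s_k)\ge A_k-\kappa^2 .
$$

Since $-2h_k\in\mathcal V_{2\Lambda}$, we also have $\mathcal S_{P_k}(-2h_k)\ge-A_k$. Equivalently,

$$
2\nu P_k(\nabla\!\cdot h_k)\ge-\tfrac12A_k-2\|h_k\|_{P_k}^2 .
$$

With $v=h_k+s_k$, these inequalities and (4) give $2\nu P_k(\nabla\!\cdot v)\ge\frac12A_k-19t^2$.

Because $\eta\operatorname{Lip}(v)\le3\eta\Lambda\le\frac12$, the map $x\mapsto x+\eta v(x)$ is bi-Lipschitz from $\Omega$ into $\Omega$. For a matrix with $\|M\|\le\frac12$, the power series gives $|\log\det(I+M)-\operatorname{tr}M|\le d\|M\|^2$. Changing variables,

$$
H(\widehat P_{k+1})=H(P_k)-P_k\log\det(I+\eta\nabla v)\le H(P_k)-\eta P_k(\nabla\!\cdot v)+9d\eta^2\Lambda^2 .
$$

Together with (A3), this yields

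$$
A_k\le\frac{4\nu}\eta\big[H(P_k)-H(P_{k+1})\big]+38t^2+36d\nu\eta\Lambda^2+4\nu .
$$

The last three terms are $O(t^2)$. Sum over $k<K$, and use $H\ge0$, $\nu H(P_0)\le1$, and $1/\eta\le t^2K_0$. ∎

*Proof of Theorem 1(ii).* Apply Lemma 1 with $\pi=P_k$, $\ell(w)=\nu P_k(\nabla\!\cdot w)$, and $M=2\Lambda$. For tangential Lipschitz $w$,

$$
|P_k(s_k\cdot w)-\nu P_k(\nabla\!\cdot w)|\lesssim t^6\|w\|_\infty+t^7A_k\operatorname{Lip}(w).\tag{13}
$$

The same lemma gives $\|s_k\|_{P_k}^2\le2A_k+2\kappa^2$, and hence $\|s_k\|_{P_k}\lesssim t+A_k/t$.

**The first residual.** Taylor's formula gives

$$
a_k=P_k(s_k\cdot\nabla u_{k+1})-\nu P_k\Delta u_{k+1}+O\big(t^3+\eta t^{-6}\|h_k+s_k\|_{P_k}^2\big).
$$

By (13) with $w=\nabla u_{k+1}$, we conclude that $|a_k|\lesssim t^3+tA_k$.

**The corridor residual.** By (11),

$$
\eta^{-1}\big|(\widehat P_{k+1}-P_k)F_k\big|\lesssim\|h_k+s_k\|_{P_k}\lesssim t+A_k/t .
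$$

The field $\nabla F_k$ need not be tangential, so we subtract its boundary values before using (13). Let $x^{i,\pm}$ be $x$ with its $i$th coordinate replaced by $\pm2$, and define a field $q$ by

$$
q_i(x)=\frac{2+x_i}4\,\partial_iF_k(x^{i,+})+\frac{2-x_i}4\,\partial_iF_k(x^{i,-}).
$$

The points $x^{i,\pm}$ do not depend on $x_i$, so $|\nabla\!\cdot q|\le\frac d2\|\nabla F_k\|\lesssim1$. The field $w=\nabla F_k-q$ is tangential, with $\|w\|_\infty\lesssim1$ and $\operatorname{Lip}(w)\lesssim t^{-6}$. By (13),

$$
|\nu P_k\Delta F_k|\lesssim\nu+\|s_k\|_{P_k}+t^6+tA_k\lesssim t+A_k/t .
$$

Thus $|c_k|\lesssim t+A_k/t$.

**Averaging.** Lemma 3 now gives $\mathcal E_K\lesssim t+\langle A\rangle_K/t$ for $K\ge K_0$. Let $n=K_1-K_0+1$. In the sum $\sum_{K=K_0}^{K_1}\langle A\rangle_K$, each $A_k$ has total weight at most $\min\{1,n\gamma\}$. Lemma 4 therefore gives

$$
\frac1n\sum_{K=K_0}^{K_1}\langle A\rangle_K\lesssim\min\{1/n,\gamma\}\,(K_0+n)\,t^2\le(\gamma K_0+1)\,t^2\lesssim t^2 .
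$$

This proves the averaged bound. The case $K_1=K_0$ is the bound on $\mathcal E_{K_0}$. ∎

*Proof of Corollary 1.* Folding is $1$-Lipschitz and $\Omega$ has diameter $4\sqrt d$, so

$$
W_1(P_K,Q_0)\le\sqrt d\,(\nu+4\mathcal E_K+\tau).
$$

Take $\tau=\theta/(2\sqrt d)$. The function $\sqrt t\log^C(1/t)$ is bounded on $(0,1)$. Hence $t=(\theta\varepsilon/(3d))^{C'}$, with a large absolute constant $C'$, makes the other two terms total at most $\theta/2$. The remaining claims follow from (2) and the definition of $K_0$. ∎

### B.6 Trackers Trained at the Projectile

*Proof of Proposition 1.* Let $U$ be uniform on $\{\pm1\}^d$. Run the rule on $U$ with exact minimizers, which exist because the class is compact. Fix the resulting laws $P_k$ and trackers $h_k$.

For a data law $R$, let $v_k^R(x)=\mathbb E[T_k\mid x_{\rm p}=x]$. This is linear in $R$. Let $U_M$ be the empirical law of $M=\lfloor e^{d/16}\rfloor$ independent draws from $U$. Since $|T_k|\le2$,

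$$
\mathbb E\sum_{k<K}\|v_k^{U_M}-v_k^U\|_{P_k}^2\le\frac{4K}M .
$$

Fix a sample for which the sum is at most $4K/M$.

Replacing $U$ by $U_M$ changes the $k$th loss by $-2P_k\big(h\cdot(v_k^{U_M}-v_k^U)\big)$ plus a constant. Two fields in the class differ pointwise by at most $4$. So the excess risk of $h_k$ for $U_M$ is at most $16\sqrt{K/M}\le23\sqrt Ke^{-d/32}$. The same run is therefore admissible for both data laws.

By Hoeffding's inequality, a uniform vertex lies within distance $\sqrt d$ of a given vertex with probability at most $e^{-d/8}$. A union bound gives

$$
W_1(U,U_M)\ge\sqrt d\,(1-e^{-d/16})\ge\sqrt d/2 .
$$

By the triangle inequality, $P_K$ is at distance at least $\sqrt d/4$ from one of the two laws. ∎
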